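\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,times,natbib}
\allowdisplaybreaks
\newcommand{\G}{\mathbb{G}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\pf}[1]{\bigskip\noindent{\sc Proof of #1.}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Curve Registration over All Warping Functions:\\
Consistency without Compactness and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the registration of two noisy records of one continuous function when no regularity is imposed on the increasing, continuous time transformation between them. Bhaumik, Srivastava and Sengupta proved that their kernel-matched estimator is consistent over a compact class of transformations. We show that it can fail without compactness. We then give a tuning-free estimator that is strongly consistent over the class of all transformations through a given point. The function need only be nowhere constant, a condition that cannot be dropped, and the errors need not be independent, symmetric or integrable. If both records are H\"older continuous of order $\alpha$, and the function oscillates by at least a multiple of $\delta^\kappa$ on every interval of length $\delta$, the uniform error is at most of order $(\log n/n)^{\alpha^2/\{(2\alpha+1)(\kappa+\alpha\kappa-\alpha)\}}$. For $\alpha<1\le\kappa$ we prove that this is the minimax rate, including the power of the logarithm. It is governed by the possibility of slipping by one peak along a train of similar peaks.
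\end{abstract}

\section{Introduction}\label{sec:int}

Suppose that the history of one quantity has been recorded twice, with noise, against two different clocks. Registration is the task of recovering the map from one clock to the other. A standard example is a pair of ice cores, which carry the same climatic signal on time scales that were reconstructed separately. The basic model is
\begin{equation}\label{eq:intro}
y_1(t)=m(t)+\epsilon_1(t),\qquad y_2(s)=m(g_0(s))+\epsilon_2(s),
\end{equation}
where the continuous function $m$ and the strictly increasing function $g_0$ are both unknown. The function $m$ may have many sharp peaks. There is seldom a reason to believe in a particular bound on the slope of $g_0$.

Most of the statistical literature deals with smooth curves or regular transformations. \citet{KG92} matched landmarks, \citet{RL98} penalized the curvature of the transformation, and \citet{WG97} proved asymptotic normality for a version of dynamic time warping that uses smoothed curves and their derivatives. \citet{CM22} obtained uniform convergence results when the transformations are linear splines with slopes bounded above and below. \citet{CP21} dispensed with penalties by matching the distributions of local variation, for continuously differentiable curves and transformations. \citet{DLM11} treated increasing curves, and \citet{AZ22} studied shifts of a known, possibly non-smooth, template. More recently, \citet{Wu26} used a Sobolev penalty to prevent integrated criteria from selecting degenerate transformations, and gave a noise-free asymptotic theory.

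The work closest to ours is that of \citet{BSS17}. They introduced kernel-matched registration for the model \eqref{eq:intro} with non-smooth $m$, and their main theorem states that this estimator converges to $g_0$ in probability. It assumes that
\begin{enumerate}
\item[(i)] the candidate transformations form a compact class containing $g_0$, and each has derivative bounded away from zero;
\item[(ii)] each candidate agrees with $g_0$ at some point where the records overlap;
\item[(iii)] the level sets of $m$ on bounded intervals are finite;
\item[(iv)] the errors are independent samples from continuous, symmetric and strictly unimodal densities, the time points are random, and the sample sizes are comparable.
\end{enumerate}
No rate is given. \citet{BS20} later showed that a consistent estimator of $g_0$ leads to a consistent estimator of $m$ from the pooled records.

We improve on this theorem by using a different estimator, which we call uniformly matched registration. Condition (i) is removed altogether. Condition (iii) is replaced by the requirement that $m$ is constant on no interval, which is necessary when the records cover the same period. Condition (iv) is reduced to a conditional median assumption and a weak denseness assumption on the time points. If the period of the second record lies within that of the first, (ii) can be replaced by identifiability itself. A change of estimator is needed, because the kernel-matched estimator can be inconsistent without (i).

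We also determine how accurately an unrestricted transformation can be estimated. Suppose that the two curves are known up to a uniform error $\xi$, and that $m$ oscillates by at least $\delta^\kappa$ on intervals of length $\delta$. One might expect to locate $g_0$ within $\xi^{1/\kappa}$. This is so for a bounded number of peaks, but it is false in general. If a train of peaks grows slowly out of the noise, then matching each peak with its neighbour fits almost as well as matching it with itself, and the mistake is carried along to peaks far above the noise level. For curves that are H\"older continuous of order $\alpha$, we show that the resulting error is at most of order $\xi^{\alpha/(\kappa+\alpha\kappa-\alpha)}$, and that for $\alpha<1\le\kappa$ no estimator avoids this effect. For instance, when $\alpha=1/2$ and $\kappa=1$, the minimax rate is $(\log n/n)^{1/8}$ rather than $(\log n/n)^{1/4}$.

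The ingredients of the estimator are classical. The criterion is the one that defines the Fr\'echet distance between curves \citep{EM94,AG95}. The preliminary curve estimates combine confidence intervals over nested windows, in the spirit of \citet{Lep90} and \citet{GN97}; see \citet{Dum07} and \citet{RRC09} for related uses of signs and local medians. Our contributions are the stability inequality of Theorem~\ref{thm:stab}, its statistical consequences, and the construction that proves its sharpness.

The estimator is defined in \S~\ref{sec:mod}. Its consistency is established in \S~\ref{sec:con}, and matching upper and lower bounds on its rate of convergence are given in \S~\ref{sec:rate}. Limitations and open cases are discussed in \S~\ref{sec:dis}. The proofs are in the Appendix.

\section{Model and Methodology}\label{sec:mod}

By a \emph{warp} we mean a continuous and strictly increasing real function on $[c,d]$. We observe
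\begin{equation}\label{eq:model}
\begin{aligned}
y_{1i}&=m(t_i)+\epsilon_{1i} &&(i=1,\ldots,n_1),\\
y_{2j}&=m(g_0(s_j))+\epsilon_{2j} &&(j=1,\ldots,n_2),
\end{aligned}
\end{equation}
at fixed or random times $t_1<\cdots<t_{n_1}$ in $[a,b]$ and $s_1<\cdots<s_{n_2}$ in $[c,d]$. Throughout, $g_0$ is a warp, and $m$ is continuous on an interval containing $[a,b]$ and $g_0([c,d])$. We write $m_1$ for the restriction of $m$ to $[a,b]$, $m_2=m\circ g_0$, $n=\min(n_1,n_2)\ge3$, and $\|\cdot\|$ for the supremum norm.

We first estimate $m_1$ and $m_2$ separately. Let $(x_1,z_1),\ldots,(x_\nu,z_\nu)$ be either data set, in increasing order of time. For $1\le i\le\nu$ and $0\le j\le J=\lceil\log_2\nu\rceil$, consider the window
\[
W_{ij}=\{l:\ 1\le l\le\nu,\ |l-i|<2^j\}.
\]
Let $p$ be its size, let $z_{(1)}\le\cdots\le z_{(p)}$ be the ordered responses in it, and put $p^*=\lceil p/2+(2p\log\nu)^{1/2}\rceil$. Define
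\[
I_{ij}=[z_{(p+1-p^*)},\,z_{(p^*)}]\ \text{ if }p^*\le p,\qquad I_{ij}=\mathbb R\ \text{ otherwise}.
\]
Let $\Pi_{ij}$ send a real number to the nearest point of $I_{ij}$. The fitted value at $x_i$ is
\[
\hat z_i=\Pi_{i0}\circ\Pi_{i1}\circ\cdots\circ\Pi_{iJ}(z_i).
\]
Thus wide windows are used first, and a narrower window changes the estimate only if it contradicts it. Cut the time range into $\nu$ cells at the midpoints of successive time points, assigning each midpoint to the cell on its right. The estimated curve equals $\hat z_i$ on the $i$th cell. This gives step functions $\hat m_1$ and $\hat m_2$, with errors $e_r=\|\hat m_r-m_r\|$ $(r=1,2)$.

For a warp $g$, let $S_g=g^{-1}([a,b])$. Let $\G_0$ be any class of warps that contains $g_0$ and whose members have non-empty $S_g$. We define
\begin{equation}\label{eq:est}
Q_n(g)=\sup_{s\in S_g}|\hat m_1(g(s))-\hat m_2(s)|,\qquad
\tilde g_n\in\arg\min_{g\in\G_0}Q_n(g).
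\end{equation}
The functional $Q_n$ takes finitely many values, so the minimum is attained whatever $\G_0$ may be. Our results hold for all minimizers simultaneously. Since $Q_n(\tilde g_n)\le Q_n(g_0)\le e_1+e_2$, we have
\begin{equation}\label{eq:basic}
\sup_{s\in S_{\tilde g_n}}|m(\tilde g_n(s))-m(g_0(s))|\le2(e_1+e_2).
\end{equation}

The global minimum can be computed exactly when $\G_0$ consists of all warps of $[c,d]$ onto $[a,b]$. The graph of such a warp passes through a chain of pairs of cells from $(1,1)$ to $(n_1,n_2)$, with steps $(1,0)$, $(0,1)$ or $(1,1)$. Conversely, every such chain is traced by a piecewise linear warp. Hence $\min Q_n=F(n_1,n_2)$, where
\[
F(i,j)=\max\big[\,|\hat m_1(t_i)-\hat m_2(s_j)|,\ \min\{F(i-1,j),F(i,j-1),F(i-1,j-1)\}\big],
\]
with $F(0,0)=0$ and $F=\infty$ at the other pairs having a zero index. This is the recursion of \citet{EM94}. With linear-time selection of order statistics, the whole procedure takes $O(n_1^2+n_2^2)$ operations. It has no bandwidth, knots or penalty to be chosen.

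\section{Consistency}\label{sec:con}

Outside $S_{g_0}$, the data involve $m$ and $g_0$ only through their composition. We therefore compare the truncations $\bar g=\max\{a,\min(b,g)\}$. Let $\osc(I)=\max_Im-\min_Im$ for a closed interval $I\subset[a,b]$, and let $\langle x,x'\rangle$ be the closed interval with end-points $x$ and $x'$. We use two measures of error,
\[
\Delta(g,g_0)=\|\bar g-\bar g_0\|,\qquad
\ell(g,g_0)=\sup_{s\in[c,d]}\osc\big(\langle\bar g(s),\bar g_0(s)\rangle\big).
\]
The first is the usual uniform distance when both warps take values in $[a,b]$. The second is the height of the largest feature of $m$ that separates an estimated time from the true one.

For $\eta>0$, let $R(\eta)$ be the largest $K$ such that some interval $I\subset[a,b]$ with $\osc(I)<\eta$ can be cut into $K$ intervals, each with oscillation greater than $\eta/4$. Put $R(\eta)=0$ if there is no such interval. By uniform continuity, $R(\eta)$ is finite. It measures the longest train of features of height comparable to $\eta$. We begin with a quantitative form of identifiability.

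\begin{theorem}\label{thm:stab}
Let $g$ be a warp that agrees with $g_0$ at some point of $S_{g_0}$, and suppose that $|m\circ g-m\circ g_0|\le\tau$ on $S_g\cap S_{g_0}$. Then $\ell(g,g_0)\le\eta$ for every $\eta>0$ such that
\[
8\tau\{R(\eta)+1\}\le\eta .
\]
\end{theorem}

The bound depends on $m$ alone, and this is why compactness can be dispensed with. The case $\tau=0$ extends the identifiability theorem of \citet{BSS17} to all nowhere constant functions.

\begin{theorem}\label{thm:cons}
Assume the following about the model \eqref{eq:model} and the class $\G_0$.
\begin{description}
\item[H1] Every member of $\G_0$ agrees with $g_0$ at some point of $S_{g_0}$.
\item[H2] There is a function $\psi$, with $\psi(0)=0$ and $\psi(q)>0$ for $q>0$, such that every error $\epsilon$ satisfies
\[
\min\{\pr(\epsilon\le q\mid\mathcal F),\ \pr(\epsilon\ge-q\mid\mathcal F)\}\ge\tfrac12+\psi(q)\qquad(q\ge0),
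\]
where $\mathcal F$ is generated by the time points and the earlier errors of its own data set.
\item[H3] With probability one, for $r=1,2$ and every open subinterval of the $r$th time range, the number of time points of the $r$th data set in that interval, divided by $\log n_r$, tends to infinity with $n_r$.
\end{description}
Then the following statements hold.
\begin{enumerate}
\item[(a)] $\ell(\tilde g_n,g_0)\to0$ almost surely as $n\to\infty$.
\item[(b)] $\Delta(\tilde g_n,g_0)\to0$ almost surely, under the additional assumption
\begin{description}
\item[H4] The function $m$ is not constant on any open subinterval of $[a,b]$.
\end{description}
\item[(c)] If $m$ is constant on an open subinterval of $g_0(S_{g_0})$, there is a warp $g_1$, with the same end values as $g_0$ and $\Delta(g_1,g_0)>0$, that gives the same distribution of the data. No estimator is consistent at both.
\end{enumerate}
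\end{theorem}

Assumption H1 holds for the class of \emph{all} warps through one known tie point. For the class of all warps of $[c,d]$ onto $[a,b]$, the theorem shows that H4 is necessary and sufficient for the existence of a consistent estimator. Assumption H2 says that zero is, uniformly, the unique conditional median of the errors. It allows dependence, skewness, atoms, unequal scales and arbitrarily heavy tails. There is no restriction on $n_1/n_2$.

The hypotheses of the main theorem of \citet{BSS17} imply ours. Assumption H1 is part of the definition of their class, their A3* gives H2 and H3, and their A1 gives H4. Unlike A1, Assumption H4 admits functions such as Brownian paths.

Next, we show that a tie point is not needed if one record is known to lie within the other.

\begin{theorem}\label{thm:free}
Let $\G_0$ be the class of all warps with values in $[a,b]$, or a relatively closed subset of it in the uniform metric. Suppose that H2--H4 hold, together with
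\begin{description}
\item[H1*] The only $g\in\G_0$ with $m\circ g=m\circ g_0$ is $g_0$.
\end{description}
Then $\|\tilde g_n-g_0\|\to0$ almost surely as $n\to\infty$.
\end{theorem}

Assumption H1* is identifiability itself, so it cannot be weakened.

We now turn to the kernel-matched estimator. It maximizes over $\G_0$ the functional
\[
L_n(g)=\frac{\sum_{i,j}K_1[\{t_i-g(s_j)\}/h_t]\ h_y^{-1}K_2\{(y_{1i}-y_{2j})/h_y\}}
{\sum_{i,j}K_1[\{t_i-g(s_j)\}/h_t]},
\]
where $K_1,K_2$ are kernels and $h_t,h_y$ are bandwidths. The following example satisfies H1--H4, and it departs from the setting of \citet{BSS17} only in that the class is not compact.

\begin{proposition}\label{prop:kmr}
Let $[a,b]=[c,d]=[0,1]$, $m(t)=g_0(t)=t$ and $n_1=n_2=n$. Let the times be uniform and the errors standard normal, all independent. Take Gaussian kernels, $h_t=h_y=n^{-1/5}$, and let $\G_0$ consist of all piecewise linear warps with $g(0)=0$. For all large $n$, with probability at least $1/6$,
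\[
\sup\{L_n(g):\ g\in\G_0,\ \Delta(g,g_0)\le0.001\}<0.3
\quad\text{and}\quad\sup_{g\in\G_0}L_n(g)>0.39.
\]
Hence no maximizer of $L_n$, exact or up to $o_p(1)$, is consistent.
\end{proposition}

\section{Rate of convergence of the estimator}\label{sec:rate}

For $0<\alpha\le1$ and $\kappa\ge\alpha$, put
\[
\xi_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)},\qquad\rho=\kappa+\alpha\kappa-\alpha.
\]
Here $\xi_n$ is the familiar rate for uniform estimation of one curve \citep{Sto82}.

\begin{theorem}\label{thm:upper}
Assume H1 and the following conditions, in which $\psi_0$, $f_0$ and $A$ are positive.
\begin{description}
\item[H2*] Assumption H2 holds with $\psi(q)=\psi_0\min(q,1)$.
\item[H3*] The times of each data set are an ordered random sample from a density that is at least $f_0$ on its time range.
\item[H5] $|m_r(x)-m_r(x')|\le A|x-x'|^\alpha$ for $r=1,2$ and all $x,x'$.
\end{description}
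For $n\ge n_0$, the following statements hold with probability at least $1-10n^{-2}$.
\begin{enumerate}
\item[(a)] $\ell(\tilde g_n,g_0)\le C\xi_n^{\alpha/(1+\alpha)}$.
\item[(b)] $\Delta(\tilde g_n,g_0)\le C\xi_n^{\alpha/\rho}$, under the additional assumption
\begin{description}
\item[H4*] $\osc(I)\ge B|I|^\kappa$ for all intervals $I\subset[a,b]$, where $B>0$.
\end{description}
\item[(c)] If $m_1$ has at most $k_m$ monotone pieces, then $\ell(\tilde g_n,g_0)\le Ck_m\xi_n$. Under H4* it follows that $\Delta(\tilde g_n,g_0)\le(Ck_m\xi_n/B)^{1/\kappa}$.
\end{enumerate}
The constants $C$ and $n_0$ depend only on $\alpha$, $A$, $\psi_0$, $f_0$, the time ranges and, in (b), on $\kappa$ and $B$.
\end{theorem}

The estimator uses none of these parameters. When $\kappa>\alpha$, the rate in (b) is slower than that in (c) by a power of $n$. The final theorem shows that this loss belongs to the problem and not to the method.

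\begin{theorem}\label{thm:lower}
Let $[a,b]=[c,d]=[0,1]$ and $n_1=n_2=n$. Let the times be uniform and the errors $N(0,\sigma^2)$ with $\sigma>0$, all independent. Fix $0<\alpha<1\le\kappa$ and $0<B<A$. Let $\Theta$ be the set of pairs $(m,g_0)$ that satisfy H5, $g_0(0)=0$ and $g_0(1)=1$, and let $\Theta_\kappa$ be the subset on which H4* holds. There is $c_0>0$ such that, with infima over all estimators,
\begin{align*}
\text{(a)}\qquad&\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{\Theta}\ \pr\big\{\ell(\check g,g_0)\ge c_0\,\xi_n^{\alpha/(1+\alpha)}\big\}\ge\tfrac12,\\
\text{(b)}\qquad&\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{\Theta_\kappa}\ \pr\big\{\Delta(\check g,g_0)\ge c_0\,\xi_n^{\alpha/\rho}\big\}\ge\tfrac12.
\end{align*}
Part (b) remains true if $m$ is required to have finite level sets and $g_0$ is known to lie in a certain compact class of piecewise linear warps, which does not depend on $n$. For $\alpha=1<\kappa$, both parts hold with $n^{-1/3}$ in place of $\xi_n$ and $1/4$ in place of $1/2$.
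\end{theorem}

Thus, for $\alpha<1\le\kappa$, the minimax rate in the uniform metric is
\[
\Big(\frac{\log n}{n}\Big)^{\textstyle\frac{\alpha^2}{(2\alpha+1)(\kappa+\alpha\kappa-\alpha)}},
\]
and $\tilde g_n$ attains it simultaneously for all these $\alpha$ and $\kappa$. Compactness and finiteness of level sets do not by themselves allow a better rate. The restriction $\kappa\ge1$ is forced by H4* as soon as $m$ is differentiable at one point.

\section{Discussion}\label{sec:dis}

We have shown that consistent registration of two records needs no regularity of the time transformation beyond continuity and strict monotonicity. The accuracy is limited by trains of similar features, through the quantity $R(\eta)$, and not only by the local steepness of the curve.

The proofs of Theorems~\ref{thm:cons} and~\ref{thm:upper} use the preliminary estimates only through their uniform errors. This gives a partial answer to a question raised at the end of \citet{BSS17}, on records of two linearly related variables. Suppose that the second location function is an unknown increasing affine function of $m\circ g_0$, that $m_1$ is not constant, and that $g_0$ maps $[c,d]$ onto $[a,b]$. Rescale each $\hat m_r$ to have minimum zero and maximum one. The results estimate $m^*$ and $m^*\circ g_0$, where $m^*$ is the rescaled $m_1$, with errors of the same order as before. Consistency and the rates therefore persist, with constants that depend on the ranges of the two curves.

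Several cases remain open. For $\alpha=1<\kappa$, our bounds differ by a power of $\log n$. For $\kappa<1$, and for $\alpha=\kappa=1$, we have proved only the upper bound. The warps in the lower bound have slopes that are not bounded uniformly in $n$, so faster rates may be possible under fixed slope bounds. The study is theoretical: the constant in the intervals $I_{ij}$ is conservative, and we make no claim about performance relative to kernel matching in small samples.

\appendix
\section{Appendix: Proofs of theoretical results}

\noindent{\sc Proof of Theorem~\ref{thm:stab}.}
Let $g(s_0)=g_0(s_0)=t_0\in[a,b]$. The set $S_g\cap S_{g_0}$ is an interval $[s_-,s_+]$ containing $s_0$. If $s_+<s\le d$, then one of $g$ and $g_0$ equals $b$ at $s_+$, so that
$\langle\bar g(s),\bar g_0(s)\rangle\subset\langle g(s_+),g_0(s_+)\rangle$.
A similar inclusion holds for $s<s_-$. It is therefore enough to consider $s\in[s_-,s_+]$. By reversing time if necessary, we may assume that $s\ge s_0$.

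Suppose that $\osc(\langle g(s),g_0(s)\rangle)>\eta$. The roles of $g$ and $g_0$ are now symmetric, so let $g(s)<g_0(s)=x_0$. The function $\gamma=g\circ g_0^{-1}$ is continuous and strictly increasing, maps $[t_0,x_0]$ into itself, and satisfies $|m\circ\gamma-m|\le\tau$ there. Put
\[
x_{k+1}=\gamma(x_k),\qquad I_k=[x_{k+1},x_k],\qquad o_k=\osc(I_k)\qquad(k\ge0).
\]
The sequence $x_k$ is decreasing and bounded, so $|I_k|\to0$ and hence $o_k\to0$. Since $\gamma$ maps $I_k$ onto $I_{k+1}$, we have $|o_{k+1}-o_k|\le2\tau$. Also $o_0>\eta$.

Let $k_0\ge1$ be the first index with $o_{k_0}\le\eta/2$, and let $K=R(\eta)+1$, so that $2K\tau\le\eta/4$. As $o_{k_0-1}>\eta/2$,
\[
o_{k_0+i}>\eta/2-2(i+1)\tau\ge\eta/4\qquad(0\le i<K).
\]
Every value of $m$ on $I_{k_0+i}$ is within $i\tau$ of a value of $m$ on $I_{k_0}$. The interval $I_{k_0}\cup\cdots\cup I_{k_0+K-1}$ therefore has oscillation at most $\eta/2+2(K-1)\tau<\eta$. Hence $R(\eta)\ge K$, which is a contradiction.

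\bigskip
Before proving consistency, we bound the error of the preliminary estimates. Consider either data set, and write $z_l=\mu(x_l)+\epsilon_l$ and $\hat\mu$ for the estimated curve. Let $\omega$ be the modulus of continuity of $\mu$. Let $\Lambda(k)$ be the greatest length of an open subinterval of the time range containing fewer than $k$ time points.

\begin{lemma}\label{lem:pilot}
Assume H2. Fix an integer $1\le k\le\nu$ and $q>0$ with $\psi(q)\ge(8k^{-1}\log\nu)^{1/2}$. Then, with probability at least $1-4\nu^{-2}$,
\[
\|\hat\mu-\mu\|\le q+\omega\{\Lambda(2k)\}.
\]
\end{lemma}

\noindent{\sc Proof.}
We use the Hoeffding--Azuma inequality: a sum of $p$ martingale differences, each lying in a predictable interval of length one, is at most $-\beta$ with probability at most $\exp(-2\beta^2/p)$. Apply it to the conditionally centred indicators of $\pm\epsilon_l\le v$, with $\beta=\beta_p=(2p\log\nu)^{1/2}$. There are at most $\nu(J+1)\le\nu^2$ windows. Hence, with probability at least $1-4\nu^{-2}$,
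\begin{equation}\label{eq:signs}
\#\{l\in W:\ \pm\epsilon_l\le v\}>p/2+p\psi(v)-\beta_p
\end{equation}
for both signs, for $v\in\{0,q\}$ and for every window $W$, where $p=|W|$. We work on this event.

Let $\mu_-$ and $\mu_+$ be the least and greatest values of $\mu(x_l)$ over $l\in W_{ij}$. For $v=0$, both counts in \eqref{eq:signs} exceed $p-p^*$, and so are at least $p+1-p^*$. The lower end of $I_{ij}$ is thus at most $\mu_+$, and its upper end is at least $\mu_-$. That is,
\begin{equation}\label{eq:meets}
I_{ij}\cap[\mu_-,\mu_+]\ne\emptyset .
\end{equation}
If $p\ge k$, then $p\psi(q)\ge2\beta_p$, and both counts for $v=q$ are at least $p^*$. In that case $p^*\le p$ and
\begin{equation}\label{eq:inside}
I_{ij}\subset[\mu_--q,\ \mu_++q].
\end{equation}

Let $x$ be in the $i$th cell, and let $U$ be the closed interval with centre $\mu(x)$ and radius $q+\omega\{\Lambda(2k)\}$. Put $j^*=\lceil\log_2k\rceil$, so that $|W_{ij^*}|\ge\min(2^{j^*},\nu)\ge k$. If $j\le j^*$ and $l\in W_{ij}$, at most $|l-i|<2k$ time points lie strictly between $x$ and $x_l$, so $|x-x_l|\le\Lambda(2k)$. Therefore $I_{ij^*}\subset U$ by \eqref{eq:inside}, and $I_{ij}$ meets $U$ for $j<j^*$ by \eqref{eq:meets}. The projection onto an interval that meets $U$ maps $U$ into itself. The value obtained after applying $\Pi_{ij^*}$ is in $U$, and so $\hat z_i\in U$.

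\pf{Theorem~\ref{thm:cons}}
Fix $q>0$ and take $k=\lceil8\psi(q)^{-2}\log\nu\rceil$, which is at most $\nu$ for large $\nu$. Cut the time range into finitely many short intervals. By H3, each of them eventually contains at least $2k$ time points. Hence $\Lambda(2k)\to0$ almost surely. Lemma~\ref{lem:pilot} and the Borel--Cantelli lemma give $\limsup e_r\le q$ almost surely. Since $q$ is arbitrary,
\begin{equation}\label{eq:e}
e_1+e_2\to0\quad\text{almost surely}.
\end{equation}
For each $\eta>0$, $R(\eta)$ is finite. By \eqref{eq:basic}, \eqref{eq:e}, H1 and Theorem~\ref{thm:stab}, we have $\ell(\tilde g_n,g_0)\le\eta$ for all large $n$. This proves (a).

For $0<\delta\le b-a$, let $\underline\omega(\delta)$ be the least oscillation of $m$ over subintervals of $[a,b]$ of length $\delta$. The minimum is attained, and under H4 it is positive. Since $\ell(g,g_0)<\underline\omega(\delta)$ implies $\Delta(g,g_0)\le\delta$, part (b) follows from (a).

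For (c), take $g_1=\gamma\circ g_0$, where $\gamma$ is an increasing homeomorphism of the line that differs from the identity, but only within the interval on which $m$ is constant. Then $m\circ g_1=m\circ g_0$.

\pf{Theorem~\ref{thm:free}}
The proof of \eqref{eq:e} did not use H1. Since $S_g=[c,d]$ for all $g\in\G_0$, \eqref{eq:basic} gives $\tau_n=\|m\circ\tilde g_n-m_2\|\to0$ almost surely. Fix an outcome for which this holds. For $s<s'$,
\[
\osc([\tilde g_n(s),\tilde g_n(s')])\le\max_{[s,s']}m_2-\min_{[s,s']}m_2+2\tau_n .
\]
Given $\delta>0$, the right side is less than $\underline\omega(\delta)$ when $s'-s$ is small and $n$ is large, and then $\tilde g_n(s')-\tilde g_n(s)<\delta$. The sequence $\tilde g_n$ is therefore equicontinuous, and it is bounded. By the Arzel\`a--Ascoli theorem, each subsequence has a further subsequence with a uniform limit $g$. This limit is continuous and non-decreasing, and $m\circ g=m_2$. By H4, $m_2$ is constant on no interval, so $g$ is strictly increasing. Hence $g\in\G_0$, and $g=g_0$ by H1*.

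\pf{Proposition~\ref{prop:kmr}}
Let $\phi$ be the standard normal density, $h=n^{-1/5}$, and
\[
\hat f_1(t)=\frac1{nh}\sum_i\phi\Big(\frac{t_i-t}h\Big),\qquad
\hat f(t,y)=\frac1{nh^2}\sum_i\phi\Big(\frac{t_i-t}h\Big)\phi\Big(\frac{y_{1i}-y}h\Big).
\]
Then $L_n(g)=\sum_j\hat f(g(s_j),y_{2j})/\sum_j\hat f_1(g(s_j))$. Both functions are averages of $n$ independent terms with values in $[0,h^{-2}]$. By Hoeffding's inequality, either one deviates from its mean at a given point by more than $v$ with probability at most $2\exp(-2v^2n^{1/5})$. Their partial derivatives are bounded by $h^{-3}$, and both are $o(1)$ for $|t|>2$. A union bound over a grid of mesh $1/n$, and a direct computation of the means, give
\begin{equation}\label{eq:kde}
\hat f_1(t)=p_h(t)+o_p(1),\qquad\hat f(t,y)=p_h(t)\phi(y-t)+o_p(1),
\end{equation}
uniformly in $t\in\mathbb R$ and $|y|\le n$. Here $p_h(t)=\int_0^1h^{-1}\phi\{(x-t)/h\}\,dx$ is at most one, and tends to one uniformly on compact subsets of $(0,1)$. With probability tending to one, all $|y_{2j}|\le n$.

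Let $\delta=0.001$ and $\Delta(g,g_0)\le\delta$. If $s_j\in[2\delta,1-2\delta]$, then $g(s_j)\in[\delta,1-\delta]$ and $\phi\{y_{2j}-g(s_j)\}\le\phi(\epsilon_{2j})+\delta$. The other $s_j$ form a proportion $4\delta+o_p(1)$ of the sample. Since $E\phi(\epsilon_{2j})=(4\pi)^{-1/2}$, we obtain, uniformly over these $g$,
\[
L_n(g)\le\frac{(4\pi)^{-1/2}+5\delta}{1-4\delta}+o_p(1)<0.29+o_p(1).
\]

The event $y_{21}\in[1/4,3/4]$ has limiting probability $\int_{1/4}^{3/4}\phi>0.17$. On this event, choose $g\in\G_0$ with $g(s_1)=y_{21}$ and $g(s_2)=2$. The terms with $j\ge2$ contribute at most $nh^{-2}\phi(1/h)=o(1)$ to either sum in $L_n(g)$. By \eqref{eq:kde}, $L_n(g)=\phi(0)+o_p(1)$, and $\phi(0)>0.39$.

\pf{Theorem~\ref{thm:upper}}
Consider a data set of large size $\nu$. Put $k=\lceil\nu\xi_\nu^{1/\alpha}\rceil$, so that $\log\nu\le k\le\nu$ and $(k^{-1}\log\nu)^{1/2}\le\xi_\nu$. Lemma~\ref{lem:pilot} applies with $q=8^{1/2}\xi_\nu/\psi_0\le1$.

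Cut the time range into equal intervals of length between $\lambda=24k/(f_0\nu)$ and $2\lambda$. There are at most $\nu$ of them. The number of time points in each is binomial, with mean at least $24k$. By Chernoff's bound, a binomial variable falls below half its mean $M$ with probability at most $e^{-M/8}$, which here is at most $e^{-3k}\le\nu^{-3}$. Thus $\Lambda(2k)\le4\lambda$ with probability at least $1-\nu^{-2}$. By H5 and Lemma~\ref{lem:pilot}, applied to both data sets,
\[
2(e_1+e_2)\le C_1\xi_n
\]
with probability at least $1-10n^{-2}$. On this event, Theorem~\ref{thm:stab} applies to $\tilde g_n$ with $\tau=C_1\xi_n$. It remains to bound $R(\eta)$.

(a) By H5, an interval with oscillation greater than $\eta/4$ has length greater than $\{\eta/(4A)\}^{1/\alpha}$. Hence $R(\eta)\le(b-a)(4A/\eta)^{1/\alpha}$. For $\eta=C\xi_n^{\alpha/(1+\alpha)}$ with $C$ large, both $8\tau R(\eta)$ and $8\tau$ are at most $\eta/2$.

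(b) By H4*, an interval with oscillation less than $\eta$ has length less than $(\eta/B)^{1/\kappa}$. Hence
\[
R(\eta)/\eta\le B^{-1/\kappa}(4A)^{1/\alpha}\,\eta^{1/\kappa-1/\alpha-1}
=B^{-1/\kappa}(4A)^{1/\alpha}\,\eta^{-\rho/(\alpha\kappa)} .
\]
Take $\eta=C'\xi_n^{\alpha\kappa/\rho}$ with $C'$ large. Then $8\tau R(\eta)\le\eta/2$, and also $8\tau\le\eta/2$ because $\alpha\kappa\le\rho$. Therefore $B\Delta(\tilde g_n,g_0)^\kappa\le\ell(\tilde g_n,g_0)\le\eta$.

(c) Of the intervals counted by $R(\eta)$, at most $k_m-1$ have a junction of two monotone pieces in their interior. At most three lie in any one monotone piece, since their oscillations add up to less than $\eta$. Hence $R(\eta)+1\le4k_m$, and we can take $\eta=32k_m\tau$.

\pf{Theorem~\ref{thm:lower}}
We construct a train of peaks. By adding narrow zigzags to two copies of it, we make each peak of one copy match the next peak of the other exactly. The positions of the zigzags can be chosen independently in the two copies, and this makes them undetectable.

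\medskip\noindent\emph{Step 1: the train.}
Put $A_0=(A-B)/4$ and $A_1=(A+B)/2$, so that $A_1+2A_0=A$. Given a small $\tau>0$ and an integer $N\ge20$, both chosen later, let
\begin{equation}\label{eq:par}
w=(2N\tau/A_0)^{1/\alpha},\qquad M=\lfloor(N/20)^{1/\alpha}\rfloor,\qquad h=w/M .
\end{equation}
Then
\begin{equation}\label{eq:h}
(40\tau/A_0)^{1/\alpha}\le h\le2(40\tau/A_0)^{1/\alpha}.
\end{equation}
For $k=1,\ldots,2N-1$, put $Y_k=\{5+\min(k,2N-k)\}\tau$ and $Z_k=Y_k-5\tau$. Thus $|Y_{k+1}-Y_k|=\tau$, $Y_1=Y_{2N-1}=6\tau$ and $Y_k\le2N\tau$.

The function $m^0$ begins with $2N-1$ adjacent peaks. Peak $k$ occupies $[v_{k-1},v_k]$, where $v_0=0$, and consists of six linear pieces joining the successive levels
\[
0,\quad Y_k-3\tau,\quad Y_k-2\tau,\quad Y_k,\quad Y_k-2\tau,\quad Y_k-3\tau,\quad0 .
\]
Each piece has length $w$, except for the first piece of peak $N$, which has length $Nw$. The train ends at $D=(13N-7)w$, and our choices will ensure that $D\le1/2$. On $[D,1]$ put $m^0(t)=A_1(t-D)$. We call the second and fifth pieces of a peak its rising and falling shoulders, and cut each shoulder into $M$ slots of length $h$.

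\medskip\noindent\emph{Step 2: the alternatives.}
To \emph{insert} a list of values in a slot is to replace $m^0$ there by the piecewise linear function that keeps the two end values and takes the listed values, in order, at equally spaced interior points. For $u,u'\in\{1,\ldots,M\}^{2N-2}$, define two modifications of $m^0$.
\begin{itemize}
\item To obtain $m_{1,u}$, insert $(Y_{k+1},Z_k)$ in slot $u_k$ of the rising shoulder of peak $k$, for $k=1,\ldots,2N-2$. For $k=1$, use the longer list $(Y_1,0,Y_2,Z_1)$.
\item To obtain $m_{2,u'}$, insert $(Z_k,Y_k)$ in slot $u'_k$ of the falling shoulder of peak $k+1$, for $k=1,\ldots,2N-2$. For $k=2N-2$, use the longer list $(Z_k,Y_k,0,Y_{k+1})$.
\end{itemize}
Each inserted $Y$ lies above every level of its shoulder, and each inserted $Z$ or $0$ lies below every such level. In all cases the distance is between $\tau$ and $4\tau$. Both functions are therefore piecewise linear with non-zero slopes, and they have the same sequence of end values and local extreme values, namely
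\begin{equation}\label{eq:skel}
0;\quad Y_1,0;\quad(Y_{k+1},Z_k,Y_k,0)_{k=1,\ldots,2N-2};\quad Y_{2N-1},0;\quad A_1(1-D).
\end{equation}
Map each maximal interval of monotonicity of $m_{2,u'}$ onto the corresponding interval of $m_{1,u}$ by matching function values. This defines a piecewise linear warp $g_{u,u'}$ of $[0,1]$ onto itself, equal to the identity on $[D,1]$, with
\[
m_{2,u'}=m_{1,u}\circ g_{u,u'} .
\]
The zero that ends the block $k=N-1$ in \eqref{eq:skel} is attained by $m_{1,u}$ at $v_{N-1}$, and by $m_{2,u'}$ at $v_N$. Hence
\begin{equation}\label{eq:slip}
g_{u,u'}(v_N)=v_{N-1}.
\end{equation}
The null parameter is $(m^0,\mathrm{id})$, and the alternatives are the pairs $(m_{1,u},g_{u,u'})$.

\medskip\noindent\emph{Step 3: verification of H5.}
Each of $m^0$, $m_{1,u}$ and $m_{2,u'}$ is a sum of three continuous functions. The first is $A_1(t-D)_+$, with H\"older constant at most $A_1$ on $[0,1]$. The second is the train, extended by zero. Its increments over a distance $\delta$ are at most $2N\tau\min(1,\delta/w)\le A_0\delta^\alpha$, by \eqref{eq:par}. The third is the change $\zeta$ caused by the insertions. It vanishes outside the chosen slots, satisfies $|\zeta|\le4\tau$, and within them is linear on intervals of length at least $h/5$. Its increments are thus at most $40\tau\min(1,\delta/h)\le A_0\delta^\alpha$, by \eqref{eq:h}. Hence all our parameters belong to $\Theta$.

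\medskip\noindent\emph{Step 4: verification of H4*.}
Let $m$ be $m^0$ or $m_{1,u}$. Each $[v_{k-1},v_k]$ consists of at most 12 linear pieces of $m$, all with absolute slope at least $\tau/w$. We claim that
\begin{equation}\label{eq:osc}
\osc(I)\ge\frac{\tau|I|}{180\,w}\qquad\text{for all intervals }I\subset[0,D].
\end{equation}
Indeed, $I$ has a subinterval $I'$, of length at least $|I|/3$, within one of $[0,v_{N-1}]$, $[v_{N-1},v_N]$ and $[v_N,D]$. If $I'$ is in the middle one, or if $|I'|\le24w$, then it is covered by at most five peaks, and so by at most 60 linear pieces. This gives $\osc(I')\ge\tau|I'|/(60w)$. Otherwise $I'$ contains $j\ge|I'|/(6w)-2\ge|I'|/(12w)$ complete peaks, whose values $Y_k$ are distinct. The largest is at least $j\tau$, and $m$ takes both this value and zero on $I'$. This gives $\osc(I')\ge\tau|I'|/(12w)$, and \eqref{eq:osc} follows.

Now let $I\subset[0,1]$, and put $\theta=1-B/A_1\in(0,1)$. If $|I\cap[D,1]|\ge(1-\theta)|I|$, then $\osc(I)\ge B|I|\ge B|I|^\kappa$. Otherwise $|I\cap[0,D]|\ge\theta|I|$. In that case $|I|\le13Nw/\theta$ and, by \eqref{eq:osc}, $\osc(I)\ge\theta\tau|I|/(180w)$. Since $\kappa\ge1$, H4* holds provided that
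\begin{equation}\label{eq:cond}
N\tau\ge180\,B\,13^{\kappa-1}\theta^{-\kappa}(Nw)^\kappa .
\end{equation}

\medskip\noindent\emph{Step 5: choice of $N$.}
By \eqref{eq:par}, $Nw=(2/A_0)^{1/\alpha}N^{1+1/\alpha}\tau^{1/\alpha}$. For part (a), take
\[
N=\lfloor c_1\tau^{-1/(1+\alpha)}\rfloor,
\]
with $c_1>0$ so small that $13Nw\le1/2$. Then $N\tau\asymp\tau^{\alpha/(1+\alpha)}$ as $\tau\to0$.

For part (b), observe that \eqref{eq:cond} says that $N^\rho\tau^{\kappa-\alpha}$ does not exceed a certain positive constant. It holds for
\[
N=\lfloor c_1\tau^{-(\kappa-\alpha)/\rho}\rfloor
\]
with $c_1>0$ small. Since $\rho-(1+\alpha)(\kappa-\alpha)=\alpha^2$, we then have $Nw\asymp\tau^{\alpha/\rho}$, and in particular $D\to0$. In both parts, $N$ grows as a positive power of $1/\tau$.

\medskip\noindent\emph{Step 6: the alternatives cannot be detected.}
We use the second moment method for sparse mixtures; see \citet{IS03}. Let $P_0$ be the law of the data under the null parameter, and let $P_1$ be the average of the laws under the alternatives. The first data set depends only on $u$ and the second only on $u'$, so both $P_0$ and $P_1$ are products over the two data sets.

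Consider one data set, with perturbation $\zeta_u$. By the Gaussian likelihood formula, the second moment of its likelihood ratio under $P_0$ is
\[
E\Big[\Big\{\int_0^1\exp\big(\zeta_u(t)\zeta_{\tilde u}(t)/\sigma^2\big)\,dt\Big\}^n\Big],
\]
where $u$ and $\tilde u$ are independent and uniform. Let $V=\#\{k:u_k=\tilde u_k\}$, which is binomial with parameters $2N-2$ and $1/M$. The product $\zeta_u\zeta_{\tilde u}$ is at most $16\tau^2$ and vanishes outside $V$ slots. If $16\tau^2\le\sigma^2$, the integral is therefore at most $1+32Vh\tau^2/\sigma^2$. With $\beta=32nh\tau^2/\sigma^2$, the second moment is at most $Ee^{\beta V}\le\exp\{2N(e^\beta-1)/M\}$. Combining the two data sets and using \eqref{eq:h}, we obtain
\begin{equation}\label{eq:chi}
1+\chi^2(P_1,P_0)\le\exp\{4N(e^\beta-1)/M\},\qquad\beta\le C_2\,n\tau^{2+1/\alpha}.
\end{equation}

Let $\alpha<1$ and $\tau=c_2\xi_n$. Then $\beta\le C_2c_2^{2+1/\alpha}\log n$. Moreover $N/M=O(N^{1-1/\alpha})=O(n^{-c_3})$, where $c_3>0$ depends only on $\alpha$ and $\kappa$. Choose $c_2>0$ with $C_2c_2^{2+1/\alpha}<c_3$. Then \eqref{eq:chi} gives $\chi^2(P_1,P_0)\to0$.

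If $\alpha=1<\kappa$, then $N/M\le40$. Taking $\tau=c_2n^{-1/3}$ with $c_2$ small gives $\chi^2(P_1,P_0)\le1$.

\medskip\noindent\emph{Step 7: conclusion.}
Let $x^*=v_{N-1}+Nw/2$, the midpoint of the long piece. Under all our parameters, $m(x^*)=(N+2)\tau/2$ and $m(v_{N-1})=m(v_N)=0$. Given an estimator $\check g$, let $\mathcal E$ be the event $\check g(v_N)\le x^*$.

Under the null parameter, on $\mathcal E$, the interval between the estimated and true values at $v_N$ contains $[x^*,v_N]$. Under any alternative, on the complement of $\mathcal E$, it contains $[v_{N-1},x^*]$, by \eqref{eq:slip}. Truncation to $[0,1]$ does not affect these inclusions. In either case,
\[
\ell(\check g,g_0)\ge N\tau/2\qquad\text{and}\qquad\Delta(\check g,g_0)\ge Nw/2 .
\]
By the Cauchy--Schwarz inequality, $P_0(\mathcal E)+P_1(\mathcal E^c)\ge1-\frac12\chi^2(P_1,P_0)^{1/2}$. Hence, for at least one of our parameters, the two displayed bounds hold with probability at least $\frac12-\frac14\chi^2(P_1,P_0)^{1/2}$. With Steps 5 and 6, this proves (a), (b) and the statement for $\alpha=1$.

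Finally, all the functions $m$ that we used have finite level sets. In part (b), the warps used for a given large $n$ are finite in number and lie within uniform distance $D\to0$ of the identity. Their union over $n$, together with the identity, is therefore a compact class of piecewise linear warps. This completes the proof.

\end{document}
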